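\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bmm}{\bm{m}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\Mb}{\overline{M}}
\newcommand{\bMb}{\overline{\bm{M}}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
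\newcommand{\calY}{\mathcal{Y}}

\title{The Sharp Convergence Rate and a Painlev\'e Boundary Layer\\ for Staggered-Grid Mean Field Planning with Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the accuracy of the standard staggered-grid discretization of mean field planning and dynamic optimal transport in the presence of obstacles. On Lipschitz regions, convex or not, the discrete optimal value converges at the rate $h^{4/5}$, with no smoothness or positivity assumption on the data or the solution. For entropic and quadratic interactions the densities converge strongly, with a rate. The exponent $4/5$ cannot be improved, even for smooth data and a disc. More precisely, for optimal transport around a smooth obstacle we find the exact leading term of the error. It is an explicit integral over the mass that slides along the obstacle, multiplied by a universal constant, which marks the longest half-line on which a real solution of the first Painlev\'e equation can be free of poles. Finally, we show that wider averaging stencils, which leave the constraint and its Poisson solver unchanged, give orders arbitrarily close to one.
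\end{abstract}

\section{Introduction}

In mean field planning (MFP), a large population has to be moved between two prescribed distributions at the least total cost \cite{ACC}. When the agents do not interact, this is the dynamic optimal transport (OT) problem of Benamou and Brenier \cite{BB}. An important reason for computing with the dynamic formulation is that obstacles are easy to include, and walls and mazes are standard test cases \cite{FLOL,PPO,YLLO}.

Let $\Omega=[0,1]^D$, let $O\subset\Omega$ be a relatively open obstacle, and let $X=\Omega\setminus O$ be the free region. The problem is
\begin{equation}\label{eq:mfp}
J=\min_{\rho,\bmm}\ \int_0^1\!\!\int_\Omega \Big(\frac{|\bmm|^2}{2\rho}+F(\rho)+Q\rho\Big)\dd x\dd t,\qquad Q=Q_0+\lambda\mathbf 1_O,
\end{equation}
subject to $\partial_t\rho+\operatorname{div}\bmm=0$, zero flux on $\partial\Omega$, $\rho(0)=\rho_0$ and $\rho(1)=\rho_1$. Here $Q_0$ is Lipschitz and $\lambda\in[0,\infty]$. The value $\lambda=\infty$ confines the mass to $X$.

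Yu, Lai, Li and Osher \cite{YLLO} solve \eqref{eq:mfp} by an accelerated proximal gradient method on the staggered grid of Papadakis, Peyr\'e and Oudet \cite{PPO}. The same discretization underlies recent solvers \cite{DLX}. In \cite{YLLO} the $k$-th discrete iterate is shown to be within $C_kh$ of its continuous counterpart, provided that the iterates are $C^2$ and the integrand has a Lipschitz gradient on their range. That paper also computes flows around obstacles by taking $\lambda$ large, and leaves their closer study to future work. Such flows are far from satisfying these hypotheses. The potential is discontinuous, there is vacuum, and for $F\equiv0$ a positive fraction of the mass typically collapses onto $\partial O$.

The other convergence results we know fall into two classes. The first gives first-order estimates when the solution is smooth and positive \cite{CCWW,NT1}. The second allows arbitrary measures but excludes obstacles. Lavenant \cite{Lav}, building on \cite{GKM}, proves convergence without a rate on domains with convex boundary. He notes that convexity is probably not needed \cite[Remark 2.1]{Lav}, and he does not cover running costs. Natale and Todeschi \cite{NT2} apply his framework on convex polytopes to a modification of the staggered scheme. Ishida and Lavenant \cite{IL} obtain the rate $\sqrt h$ for a different scheme on the torus. For the related Beckmann problem around a disc, an order of about $0.7$ has been observed numerically \cite{Beck}. To our knowledge, no convergence theorem was available for a grid discretization of \eqref{eq:mfp} on a nonconvex region.

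We prove that the value $J_h$ of the unmodified staggered scheme satisfies $|J_h-J|\le Ch^{4/5}$. For OT around a smooth obstacle we prove that
\begin{equation}\label{eq:intro}
J_h=J+E_*\,h^{4/5}\min_{\text{optimal flows}}\int_0^1\!\!\int_{\partial O}\Big|\frac1{12}\sum_{d=1}^Dv_dn_d^3\Big|^{2/5}\mathrm{II}(v,v)^{4/5}\dd\rho_t\dd t+o(h^{4/5}).
\end{equation}
Here $v$ is the velocity, and $n$ and $\mathrm{II}$ are the normal and the second fundamental form of $\partial O$. The constant $E_*$ is the supremum of all $E$ for which the first Painlev\'e equation $u''+u^2/2=Y$ has a real solution on $[-E,\infty)$.

The exponent has a simple explanation. The scheme is dispersive, so holding together a beam of width $\eps$ that is oblique to the grid costs about $(h/\eps)^4$. Taking a beam of that width around a curved obstacle costs about $\eps$. The two costs balance at $\eps=h^{4/5}$. This layer is much wider than a cell, so the leading error is not caused by the staircase approximation of the obstacle.

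Comparing the two problems by smoothing and sampling is a known strategy \cite{CCWW,GKM,Lav}. Our main new tool is a pair of transfer operators that preserve the continuity equation exactly and lose only the \emph{square} of the consistency error, even at vacuum. The lower bound in \eqref{eq:intro} uses a corrector in the spirit of Evans's perturbed test functions \cite{Evans}.

\medskip
\noindent\textbf{Contributions:}
\begin{enumerate}
\item We prove the rate $h^{4/5}$ on Lipschitz regions, for hard or penalized obstacles and rough data, and deduce strong convergence of the densities (Theorem \ref{thm:rate} and Corollary \ref{cor:strong}).
\item We prove the expansion \eqref{eq:intro}. It shows that the rate is sharp, and that the grid selects optimal flows that minimize the integral in \eqref{eq:intro} (Theorem \ref{thm:exact}).
\item We give schemes of order $8/9,\ 12/13,\dots$ with the same projection step (Theorem \ref{thm:wide}).
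\end{enumerate}

\noindent\textbf{Organization:} Section \ref{sec:review} recalls the model and the scheme. Section \ref{sec:conv} proves the rate, and Section \ref{sec:layer} identifies the leading error term. Section \ref{sec:wide} treats wider stencils, and Section \ref{sec:end} concludes.

\section{Review}\label{sec:review}

\noindent\textbf{The model.} The data $\rho_0,\rho_1$ are probability measures on $\Omega$. In \eqref{eq:mfp}, $(\rho_t)$ is a weakly continuous curve of probability measures, $\bmm=v\rho$, and the kinetic term is $\frac12\iint|v|^2\dd\rho_t\dd t$. If $F\not\equiv0$, we put $\calF(\mu)=\int F(\mu)\dd x$ when $\mu$ has a density and $\calF(\mu)=\infty$ otherwise. If $F\equiv0$, we put $\calF\equiv0$. We use the convention $\infty\cdot0=0$. Time is the coordinate with index $0$, so that $z=(t,x)$ and $m_0=\rho$.

\medskip
\noindent\textbf{The grid.} We use a uniform grid with steps $\Delta_0=\tau$ and $\Delta_1=\dots=\Delta_D=h$. Throughout the paper, \emph{the ratio $\tau/h$ stays in a fixed compact subset of $(0,\infty)$}. The space-time cells have volume $\omega=\tau h^D$ and centers $z_j=(t_j,x_j)$. On the $d$-th coordinate axis, define the probability measures
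\[
a_d=\tfrac12(\delta_{-\Delta_d/2}+\delta_{\Delta_d/2}),\qquad b_d=\text{the uniform measure on }[-\Delta_d/2,\Delta_d/2].
\]
Convolution with $a_d$ is the two-point average, and convolution with $\partial_db_d$ is the centered difference.

The unknown $M_d$ lives on the cell faces orthogonal to direction $d$, and we write $P=M_0$. The constraint is
\begin{equation}\label{eq:div}
\sum_{d=0}^D\partial_db_d*M_d=0\quad\text{at every }z_j.
\end{equation}
The fluxes vanish on $\partial\Omega$. At $t=0$ and $t=1$, $P$ equals the cell averages $P^0$ and $P^1$ of the data, taken over a partition of $\Omega$ into half-open cells.

\medskip
\noindent\textbf{The objective.} Some spatial cells are declared \emph{blocked}. We require only that a cell is blocked if its closure lies in $O$, and is not blocked if its closure misses $\overline O$. Sampling $\mathbf 1_O$ at the centers, as in \cite{YLLO}, is one such rule. Put $Q_j=Q_0(x_j)+\lambda$ on blocked cells and $Q_j=Q_0(x_j)$ elsewhere. With $\Mb_d=a_d*M_d$, $\Pb=\Mb_0$ and $\bMb=(\Mb_1,\dots,\Mb_D)$, the discrete problem is
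\begin{equation}\label{eq:disc}
J_h=\min_M\calY_h(M),\qquad \calY_h(M)=\omega\sum_{0<t_j<1}\Big(\frac{|\bMb_j|^2}{2\Pb_j}+F(\Pb_j)+Q_j\Pb_j\Big).
\end{equation}
The quotient is $0$ if $(\Pb_j,\bMb_j)=0$, and it is $\infty$ in all other cases with $\Pb_j\le0$. No sign condition is imposed on $P$ itself.

\medskip
\noindent\textbf{An exact conservation law.} We extend $M$ to the infinite grid as follows: it is zero outside $\Omega$, it equals $(P^0,0)$ for $t<0$, and it equals $(P^1,0)$ for $t>1$. Then \eqref{eq:div} holds everywhere. We identify a grid function with the atomic measure whose weights are $\omega$ times its values. Convolving \eqref{eq:div} with $a_0*\dots*a_D$ gives
\begin{equation}\label{eq:exactlaw}
\sum_{d=0}^D\partial_d(R_d*\Mb_d)=0\quad\text{in }\R^{1+D},\qquad R_d=b_d\otimes\bigotimes_{d'\ne d}a_{d'} .
\end{equation}
For smooth $\Phi$, put $\nabla_h\Phi=(R_d*\partial_d\Phi)_{d=0}^D$. When \eqref{eq:exactlaw} is tested with $\Phi$, the sums over $t_j<0$ and $t_j>1$ telescope. Hence
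\begin{equation}\label{eq:weak}
\omega\sum_{0<t_j<1}(\Pb_j,\bMb_j)\cdot\nabla_h\Phi(z_j)=\int\Phi(1,\cdot)\dd\rho_1-\int\Phi(0,\cdot)\dd\rho_0+O(h\operatorname{Lip}\Phi).
\end{equation}

\section{Convergence}\label{sec:conv}

We write $G(s)=1+s+\max(F(s),0)$.

\begin{assumption}\label{as:1}\leavevmode
\begin{enumerate}
\item $X$ is the closure of a Lipschitz open set, and $J<\infty$.
\item Either $F\equiv0$, or $F:[0,\infty)\to\R$ is continuous, convex and superlinear, $F(0)=0$, the numbers $\calF(\rho_0)$ and $\calF(\rho_1)$ are finite, and
\[
|F(\theta s)-F(s)|\le C_F|\theta-1|\,G(s)\qquad(s\ge0,\ \tfrac12\le\theta\le2).
\]
\item Either (a) $\lambda<\infty$, or (b) the data are supported in $X$ and, for some fixed $r_0>0$, no closed blocked cell contains a point of $X$ within distance $r_0$ of their supports.
\end{enumerate}
\end{assumption}

\begin{remark}
Item 2 holds for $s\log s$ and for $s^p$ with $p>1$. Condition (b) holds for every blocking rule if the supports miss $\overline O$ and $h$ is small. It holds for \emph{all} data on $X$ if only the cells whose closure lies in $O$ are blocked.
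\end{remark}

\begin{theorem}\label{thm:rate}
Under Assumption \ref{as:1}, for $h\le h_0$,
\[
|J_h-J|\le C(1+|J|)\,h^{4/5}.
\]
The constants $C$ and $h_0$ depend on the data only through $\calF(\rho_0)$, $\calF(\rho_1)$ and $r_0$. In case (b) they are independent of $\lambda\in[0,\infty]$.
\end{theorem}

The following consequence applies to the iterates of any solver that preserves the constraint, such as that of \cite{YLLO}. Its constant does not depend on the number of iterations.

\begin{corollary}\label{cor:strong}
Suppose in addition that $F$ is a positive multiple of $s^p$ with $1<p\le2$, or of $s\log s$, in which case we put $p=1$. Let $\rho$ be the optimal density. If $M$ is feasible and $\calY_h(M)\le J_h+\delta$, then the piecewise constant function $\Pb$ satisfies
\[
\big\|\Pb^{\,p/2}-\rho^{p/2}\big\|_{L^2((0,1)\times\Omega)}\le C\big(h^{2/5}+\sqrt\delta\big).
\]
\end{corollary}

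The proofs rest on three lemmas. Let $\eta$ be the probability density proportional to $(1-s^2)_+^4$. For $\ell\ge4\max(\tau,h)$, put $\eta_\ell=\ell^{-1}\eta(\cdot/\ell)$ and
\[
\alpha_d=\eta_\ell*b_d*a_d,\qquad \beta_d=\eta_\ell*b_d*b_d,\qquad
k_d=\alpha_d\otimes\bigotimes_{d'\ne d}\beta_{d'},\qquad k_d'=\beta_d\otimes\bigotimes_{d'\ne d}\alpha_{d'} .
\]
Each kernel $k\in\{k_d,k'_d\}$ is an even probability density supported in $[-2\ell,2\ell]^{1+D}$. Since it contains a box factor in every direction,
\begin{equation}\label{eq:pou}
\omega\sum_jk(z_j-z)=1\qquad\text{for all }z.
\end{equation}

\begin{lemma}\label{lem:kernel}
Pointwise on $\R^{1+D}$,
\[
(k_d-k_0)^2+h^4|D_x^2k_d|^2\le C\frac{(h/\ell)^4}{\ell^{D+1}}\,k_0,\qquad (k'_d-k'_0)^2\le C\frac{(h/\ell)^4}{\ell^{D+1}}\,k'_0 .
\]
\end{lemma}

\begin{proof}
By scaling we may take $\ell=1$. Fix a direction, drop its index, and put $w=(1+\Delta-|s|)_+$. The measures $b*a$ and $b*b$ are the uniform and the triangular densities on $[-\Delta,\Delta]$.

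If $w\ge3\Delta$, then $\alpha\asymp\beta\asymp w^4$, and their first two derivatives are $O(w^2)$. Taylor's formula and symmetry give $|\alpha-\beta|\le C\Delta^2w^2$. If $w\le3\Delta$, direct integration gives $\alpha\asymp w^5/\Delta$ and $\beta\asymp w^6/\Delta^2$, and the first two derivatives are $O(w^3/\Delta)$.

In both cases $(\alpha-\beta)^2\le C\Delta^4\min(\alpha,\beta)$, and the squares of $\alpha$, $\beta$ and their first two derivatives are at most $C\min(\alpha,\beta)$. We multiply these bounds over the directions, using
\[
\beta_0\alpha_d-\alpha_0\beta_d=(\beta_0-\alpha_0)\alpha_d+\alpha_0(\alpha_d-\beta_d).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:transfer}\leavevmode
\begin{enumerate}
\item \emph{(Sampling.)} Let $(m_d)_{d=0}^D$ solve the continuity equation on $\R^{1+D}$. Let $M_d$ consist of the face averages of $m_d*\bigotimes_{d'}(\eta_\ell*b_{d'})$. Then \eqref{eq:div} holds, and $\Mb_{d,j}=(k_d*m_d)(z_j)$.
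\item \emph{(Reconstruction.)} Let $M$ satisfy \eqref{eq:div} on the infinite grid. Then $m_d=k_d'*\Mb_d$ solves the continuity equation on $\R^{1+D}$.
\end{enumerate}
Each operation multiplies the kinetic energy by at most $1+C(h/\ell)^4$. Moreover, $F(\Pb_j)\le(k_0*F(\rho))(z_j)$ in the first case, and $F(\rho)\le k_0'*F(\Pb)$ in the second.
\end{lemma}

\begin{proof}
The conservation laws follow from the divergence theorem and from \eqref{eq:exactlaw}. The inequalities for $F$ follow from Jensen's inequality and \eqref{eq:pou}. If $m_d=v_d\rho$, the Cauchy--Schwarz inequality gives
\[
\frac{(k_d*m_d)^2}{k_0*\rho}\le\frac{k_d^2}{k_0}*(v_d^2\rho),\qquad\text{where}\quad \frac{k_d^2}{k_0}=2k_d-k_0+\frac{(k_d-k_0)^2}{k_0}.
\]
By \eqref{eq:pou} and Lemma \ref{lem:kernel}, $\omega\sum_j(k_d^2/k_0)(z_j-z)\le1+C(h/\ell)^4$ for every $z$. This proves the energy bound for sampling. For reconstruction we use $k'_d$ and integrate instead of summing.
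\end{proof}

It remains to repair the endpoints. Put $\calG(\mu)=\int_{[-1,2]^D}G(\mu)\dd x$. All statements about $\calG$ are to be ignored when $F\equiv0$. The function $G$ is convex and increasing, and $G(2s)\le CG(s)$. Since $F(s)\ge-C(1+s)$, we also have $|\calF|\le C\calG$ and $\calG\le C+\calF$ on probability densities.

\begin{lemma}\label{lem:connect}
Let $\ell\ge h$ be small. Let $x,x'$ be random points such that $x$ has law $\rho_0$ or $\rho_1$ and $|x'-x|\le\ell$. Suppose that the segment $[x,x']$ lies in $\Omega$, and in $X$ in case (b). If $F\not\equiv0$, suppose that the law of $x'$ given $x$ has density at most $C_1\ell^{-D}$.

Then the laws of $x$ and $x'$ are joined by a solution of the continuity equation, and their cell averages are joined by a solution of \eqref{eq:div}. Both solutions have duration and cost at most $C\ell$, and $\calG\le C$ along them.
\end{lemma}

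\begin{proof}
Say that $x$ has law $\rho_0$. By Jensen's inequality and the doubling of $G$, for every $r>0$,
\begin{equation}\label{eq:dom}
\mu\le Cr^{-D}\rho_0\big(B(\cdot,Cr)\big)\quad\Longrightarrow\quad\calG(\mu)\le C'\calG(\rho_0).
\end{equation}
In the continuous problem, we move along the segment in time $\ell$. The speed is at most one, and the law of $x+s(x'-x)$ satisfies the hypothesis of \eqref{eq:dom} with $r=s\ell$.

In the discrete problem, put $N=\lceil\ell/h\rceil$ and $x^k=x+\frac kN(x'-x)$. The cell indices of $x^k$ and $x^{k+1}$ differ by at most one in each coordinate. We spend $D$ time steps changing these coordinates one at a time, in the order in which the segment crosses the grid planes. The closure of every visited cell then meets the segment.

Moving a unit mass to an adjacent cell in one step gives $\Pb=h^{-D}/2$ and $|\bMb|=h^{1-D}/(2\tau)$ in the two cells. Its kinetic cost is $h^2/(2\tau)$, so the whole trip costs at most $C\ell$. We average over $(x,x')$ and use convexity. During stage $k$, the averaged density satisfies the hypothesis of \eqref{eq:dom} with $r=h+k\ell/N$.

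In both constructions the obstacle term is at most $C\lambda\ell$ in case (a), and it vanishes in case (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Put $B=[-1,1]^D$. There is a smooth vector field $\xi$ such that, for all small $s>0$,
\begin{equation}\label{eq:inward}
x+s\xi(x)+4sB\subset X\quad(x\in X),\qquad x+s\xi(x)+4sB\subset\Omega\quad(x\in\Omega).
\end{equation}
Indeed, near a point of $X$ the cone condition provides a constant vector with the first property. This vector also has the second property near that point, because $X\subset\Omega$ and $\Omega$ is a cube. Near a point of $O$ only the second property is needed. We glue these vectors by a partition of unity, and check \eqref{eq:inward} by applying the partial displacements one after another.

Let $\eps=h^{4/5}$, so that $(h/\eps)^4=\eps$, and let $T=\mathrm{id}+\eps\xi$. All terms of the objective are bounded below. Hence, for a flow of cost $J'$, the push-forward $(\rho,\bmm)\mapsto(T_\#\rho,T_\#(DT\,\bmm))$ changes the kinetic term and the terms in $F$ and $Q_0$ by at most $C(1+|J'|)\eps$. For $F$ this follows from Assumption \ref{as:1}, since $\det DT=1+O(\eps)$. Rescaling time by a factor $1+O(\eps)$ changes the whole cost by at most the same amount.

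\emph{Upper bound.} Take a minimizer $(\rho,\bmm)$, which exists by lower semicontinuity. Push it forward by $T$, compress time to $[t_*,1-t_*]$, and keep the mass at rest outside this interval. Here $t_*$ is a large multiple of $\eps$. Call the resulting density $\tilde\rho$, and sample this flow with $\ell=\eps$.

By \eqref{eq:inward}, the sampled fluxes vanish on $\partial\Omega$, and mass coming from $X$ is sampled only into unblocked cells. So the obstacle term does not increase, apart from $C\lambda\eps$ for the resting periods in case (a).

For $t\le t_*-2\eps$, the sampled flow rests at the cell averages of the law of $x'=T(x)+W$. Here $x$ has law $\rho_0$, and $W\in2\eps B$ is independent of $x$ with density at most $C\eps^{-D}$. By \eqref{eq:inward}, Lemma \ref{lem:connect} applies with $\ell=C\eps$. We insert its discrete connection during the resting period, and do the same in reverse near $t=1$. By Lemma \ref{lem:transfer}, the result is a feasible $M^\sharp$ with
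\begin{equation}\label{eq:sharpM}
J_h\le\calY_h(M^\sharp)\le J+C(1+|J|)\eps .
\end{equation}

\emph{Lower bound.} Take a discrete minimizer, reconstruct it with $\ell=\eps$, and push forward by $T$. The closure of an unblocked cell contains a point $x\in X$, and the mass of that cell ends up in $T(x)+3\eps B\subset X$. In the same way, all the mass ends up in $\Omega$. By Lemma \ref{lem:transfer}, the cost on $[-2\eps,1+2\eps]$ is at most $J_h+C(1+|J_h|)\eps$.

At time $-2\eps$ the density is the law of $x'=T(\hat x+W)$. Here $x$ has law $\rho_0$, $\hat x$ is the center of its cell, and $W\in2\eps B$ has density at most $C\eps^{-D}$. Since $x'\in T(x)+3\eps B$, Lemma \ref{lem:connect} applies, and likewise at the other end. We attach the continuous connections and rescale time to $[0,1]$. This gives $J\le J_h+C(1+|J_h|)\eps$. Together with \eqref{eq:sharpM} and $J_h\ge-C$, this proves the theorem.
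\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:strong}]
We compare the minimizer with its translates, as in the method of regularity via duality \cite{San}. The function $\mathsf d(s,s')=(s^{p/2}-s'^{\,p/2})^2$ is convex in $s$, and
\[
F(s)+F(s')-2F\big(\tfrac{s+s'}2\big)\ge C^{-1}|s-s'|^2\max(s,s')^{p-2}\ge C^{-1}\mathsf d(s,s').
\]
So in either problem, two competitors whose costs are within $\delta'$ of the minimum satisfy $\iint\mathsf d\le C\delta'$. By Theorem \ref{thm:rate} and \eqref{eq:sharpM}, it suffices to prove $\iint\mathsf d(\Pb^\sharp,\rho)\le C\eps$.

Let $w=(w_0,w')$ with $|w|_\infty\le3\eps$. The translate $\tilde\rho(\cdot-w)$ becomes a competitor of cost at most $J+C\eps$ if, on the time intervals $[0,\eps]$ and $[1-\eps,1]$, we join it to the data through the maps $\mathrm{id}+s(\eps\xi+w')$, $0\le s\le1$. Since $\calG$ is bounded on these intervals, $\iint\mathsf d(\tilde\rho(z-w),\rho(z))\dd z\le C\eps$. For $z$ in the cell of $z_j$, Jensen's inequality gives
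\[
\mathsf d\big((k_0*\tilde\rho)(z_j),\rho(z)\big)\le C\eps^{-D-1}\int_{|w|_\infty\le3\eps}\mathsf d\big(\tilde\rho(z-w),\rho(z)\big)\dd w .
\]
We integrate this in $z$. Finally, $\Pb^\sharp_j=(k_0*\tilde\rho)(z_j)$ outside two time intervals of length $O(\eps)$, on which both sides have bounded $\calG$.
\end{proof}

\section{The Boundary Layer}\label{sec:layer}

We now compute the leading term of the error for OT.

\begin{assumption}\label{as:2}
$D\ge2$, $F\equiv0$ and $Q_0\equiv0$. The obstacle $O$ has smooth boundary, $\overline O$ lies in the interior of $\Omega$, and $X$ is connected. The data are arbitrary probability measures supported in the interior of $X$.
\end{assumption}

In this section, $J$ and $\calM$ denote the value and the set of minimizers of \eqref{eq:mfp} for $\lambda=\infty$. Thus $J$ is the OT cost for $d_X^2/2$, where $d_X$ is the geodesic distance in $X$.

Let $y$ be the signed distance to $\partial O$, positive in $X$, and let $n=\nabla y$. Fix $r>0$ so small that $y$ is smooth on $\{|y|\le2r\}$ and this set misses $\partial\Omega$ and the supports of the data. Let $0\le\chi\le1$ be a smooth cutoff, equal to one on $\{|y|\le r\}$ and supported in $\{|y|<2r\}$. Define
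\[
\zeta=\chi n,\qquad \kappa(x,v)=v\cdot D\zeta(x)v,\qquad c(x,v)=\frac1{12}\sum_{d=1}^Dv_d\,n_d(x)^3 .
\]
For $v$ tangent to $\partial O$ we have $\kappa=\mathrm{II}(v,v)$. For $(\rho,v\rho)\in\calM$, put
\[
\calB(\rho,v\rho)=\int_0^1\!\!\int_{\partial O}|c(x,v)|^{2/5}\,\kappa(x,v)^{4/5}\dd\rho_t\dd t .
\]
We will see that $\kappa\ge0$ almost everywhere in this integral. Finally, let
\begin{equation}\label{eq:Estar}
E_*=\sup\big\{E:\ u''+\tfrac12u^2=Y\text{ has a real }C^2\text{ solution on }[-E,\infty)\big\}.
\end{equation}

\begin{theorem}\label{thm:exact}
We have $0<E_*<\infty$. Under Assumption \ref{as:2}, there is $\lambda_0<\infty$ such that, for every $\lambda\in[\lambda_0,\infty]$ and every blocking rule,
\[
\lim_{h\to0}\frac{J_h-J}{h^{4/5}}=E_*\min_{\calM}\calB .
\]
Every weak limit point of the discrete minimizers $(\Pb,\bMb)$ belongs to $\calM$ and minimizes $\calB$.
\end{theorem}

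The limit depends neither on the ratio $\tau/h$ nor on the blocking rule. By Theorem \ref{thm:rate}, $J$ is also the value of the continuous problem for each $\lambda\ge\lambda_0$.

\begin{example}[Sharpness]
Let $O$ be a ball of radius $R$. Take interior points $x_0,x_1$ of $X$ in the plane through its center that is parallel to the first two axes. Suppose that $[x_0,x_1]$ meets $O$ but not its center. The shortest path, of length $l$, follows the circle between two polar angles $\theta_0<\theta_1$. On this arc $\kappa=l^2/R$ and $|c|=l|\sin4\theta|/48$. For Dirac masses at $x_0$ and $x_1$, we get
\[
J_h=\frac{l^2}2+\frac{E_*\,l\,R^{1/5}}{48^{2/5}}\,h^{4/5}\int_{\theta_0}^{\theta_1}|\sin4\theta|^{2/5}\dd\theta+o(h^{4/5}).
\]
Nearby endpoints give nearby arcs. So $\min\calB>0$ also for $C^\infty$ densities concentrated near $x_0$ and $x_1$, and the exponent in Theorem \ref{thm:rate} is optimal in every dimension $D\ge2$.
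\end{example}

We use two classical facts. First, by the superposition principle \cite[Theorem 8.2.1]{AGS} and optimality, each $(\rho,v\rho)\in\calM$ is represented by a random constant-speed shortest path $\gamma$ in $X$: the law of $\gamma(t)$ is $\rho_t$, and $\gamma'=v(t,\gamma)$. Such a path stays in the convex hull of $\overline O$ and its endpoints. Second \cite{ABB,MS}, it is $C^{1,1}$ and, with $I=\{t:\gamma(t)\in\partial O\}$,
\begin{equation}\label{eq:geo}
n\cdot\gamma'=0\ \text{ on }I,\qquad \gamma''=-\mathbf 1_I\,\kappa(\gamma,\gamma')\,n\ \text{ a.e.},\qquad \kappa(\gamma,\gamma')\ge0\ \text{ a.e.\ on }I .
\end{equation}
On each component of $[0,1]\setminus I$ we have $\kappa(\gamma,\gamma')=(\gamma'\cdot\zeta(\gamma))'$, and $\gamma'\cdot\zeta(\gamma)$ vanishes at both ends. Therefore
\begin{equation}\label{eq:free}
\int_0^1\!\!\int_{X\setminus\partial O}\kappa(x,v)\dd\rho_t\dd t=0 .
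\end{equation}

The proof of Theorem \ref{thm:exact} consists of three lemmas: a one-dimensional profile problem, a lower bound and an upper bound. From now on $\eps=h^{4/5}$, so that $h^2=\eps^{5/2}$.

\subsection{The Profile Problem}

Let $\calP$ be the set of probability densities $f\in C^2(\R)$ that are positive on a bounded subinterval of $(0,\infty)$ and vanish elsewhere. Put $\calI(f)=\int f''^2/(2f)$.

\begin{lemma}\label{lem:profile}
We have
\[
E_*=\inf_{f\in\calP}\Big(\calI(f)+\int Yf\dd Y\Big)=\sup_{\psi\in C_c^\infty(\R)}\ \inf_{Y\ge0}\Big(Y-\tfrac12\psi^2-\psi''\Big)\in(0,\infty).
\]
\end{lemma}

\begin{proof}
Call the infimum $E_1$ and the supremum $E_2$. We show that $E_*\le E_1\le E_2\le E_*$.

\emph{Step 1: $E_*\le E_1$.} A solution on $[-E,\infty)$ has a translate with $u''+u^2/2=Y-E$ on $[0,\infty)$. For $f\in\calP$, we integrate $f''^2/(2f)\ge-uf''-u^2f/2$ by parts and obtain $\calI(f)+\int Yf\ge E$.

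\emph{Step 2: $E_1\le E_2$.} For a probability measure $f$ on $[0,\infty)$, put
\[
\calL(f,\psi)=\int\big(Y-\tfrac12\psi^2-\psi''\big)\dd f,\qquad \calI(f)=\sup_{\psi\in C_c^\infty}\int\big(-\tfrac12\psi^2-\psi''\big)\dd f .
\]
By duality in $L^2(f)$, this extends the previous definition of $\calI$. It is convex and translation invariant.

We claim that $\sup_\psi\calL(f,\psi)=\calI(f)+\int Y\dd f\ge E_1$. We may assume that the left side is finite. Convolve $f$ with the density proportional to $Y_+^6e^{-Y/\sigma}$. This does not increase $\calI$, and it adds $7\sigma$ to the mean. The result $f_\sigma$ is $C^2$, is positive exactly on a half-line, and satisfies $\int f_\sigma'^2/f_\sigma<\infty$. Multiply it by the fourth power of a monotone cutoff at scale $R$. The Leibniz rule shows that $\sqrt{\calI}$ increases by at most $C_\sigma/R$. After normalization we have an element of $\calP$, and the claim follows by letting $R\to\infty$ and then $\sigma\to0$. Applied to the density proportional to $Y_+^6e^{-Y}$, the claim also gives $E_1<\infty$.

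Let $E<E_1$. The weakly compact sets $\{f:\calL(f,\psi)\le E\}$ have empty intersection. So finitely many of them, given by $\psi_1,\dots,\psi_N$, already do. We separate the convex set of vectors $(\calL(f,\psi_k))_k$, where $f$ has finite mean, from $(-\infty,E]^N$. This gives convex weights $\theta_k$ with $\sum_k\theta_k\calL(f,\psi_k)\ge E$ for all such $f$. By concavity, $\psi=\sum_k\theta_k\psi_k$ satisfies $\calL(\delta_Y,\psi)\ge E$ for every $Y\ge0$.

\emph{Step 3: $E_2\le E_*$.} If $E<E_2$, then some $\psi\in C_c^\infty$ is an upper solution of $u''=Y-E-u^2/2$ on $[0,\infty)$. For large $A$, the function $-A(1+Y)$ is a lower solution and lies below $\psi$. On each interval $[0,N]$ there is a solution between an ordered pair of lower and upper solutions \cite{DH}. These solutions are locally bounded in $C^2$, so a subsequence converges to a solution on $[0,\infty)$. Hence $E\le E_*$.

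Finally, a small positive multiple of a function $\psi$ with $\psi''=-1$ on $[0,1]$ shows that $E_2>0$.
\end{proof}

\begin{remark}
The densities proportional to $Y^7e^{-kY}$ give $E_*\le10\cdot24^{-1/5}<5.3$. The first real pole of Boutroux's tritronqu\'ee solution, located numerically in \cite{JK}, gives the lower estimate $12^{1/5}\cdot2.384\approx3.9$.
\end{remark}

\subsection{Lower Bound}

\begin{lemma}\label{lem:lower}
There is $\lambda_0$ with the following property. For $\lambda\ge\lambda_0$, every sequence $h\to0$ has a subsequence along which the discrete minimizers converge weakly to some $(\rho,\bmm)\in\calM$ and
\[
\liminf\,(J_h-J)/\eps\ge E_*\calB(\rho,\bmm).
\]
\end{lemma}

\begin{proof}
We insert a two-scale test function in \eqref{eq:weak}. Fix a smooth function $\Lambda(t)>0$, constant for large $|t|$. Fix also a smooth function $u(t,x,Y)$ that vanishes unless $x\in\operatorname{supp}\chi$ and $|Y|<R_0$. Constants $C_0$ do not depend on $\Lambda$ or $u$, while the symbols $O(\cdot)$ and $o(\cdot)$ may.

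\emph{Step 1: the test function.} Let $\varphi_0$ be a Lipschitz Kantorovich potential on $X$. Put
\[
\varphi(t,x)=\min_{x'\in X}\Big(\varphi_0(x')+\frac{d_X(x',x)^2}{2t}\Big)\ \ (t>0),\qquad \varphi(t,x)=\varphi_0(x)-\frac t2(\operatorname{Lip}\varphi_0)^2\ \ (t\le0).
\]
Then $\varphi$ is Lipschitz, $\int\varphi(1,\cdot)\dd\rho_1-\int\varphi(0,\cdot)\dd\rho_0=J$, and $\frac{\mathrm d}{\mathrm dt}\varphi(t,\gamma(t))\le\frac12|\gamma'|^2$ along Lipschitz curves in $X$.

Let $R=R_0+\sup\Lambda$. Choose a smooth function $g$ with $0\le g'\le1$, such that $g(Y)=Y$ for $Y\le R$ and $g$ equals a constant $g_\infty$ for $Y\ge R+1$. The map
\[
S(x)=x-\eps\,g\big(y(x)/\eps\big)\,\zeta(x)
\]
sends $\{y>-r\}$ into $\R^D\setminus O$. On $\{-r<y\le R\eps\}$ it is the projection onto $\partial O$. Put $\tilde\varphi(t,x)=\varphi(t,\operatorname{Proj}_\Omega S(x))$ on $\{y\ge-r/2\}$. For small $h$, this function extends to $\R^{1+D}$ with Lipschitz constant $C_0$. Almost everywhere on $\{y>-r/2\}$,
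\begin{equation}\label{eq:sub}
(1,v)\cdot\nabla_{t,x}\tilde\varphi\le\tfrac12|DS(x)v|^2\qquad\text{for all }v\in\R^D .
\end{equation}

Let $\vartheta$ be a smooth even probability density supported in the unit ball of $\R^{1+D}$, with $|D^2\vartheta|\le C_0\vartheta^{1/2}$. The normalized fourth power of a bump function will do. We use the test function $\Phi+\Psi$, where $\ell(t)=\eps\Lambda(t)$ and
\[
\Phi(z)=\int\vartheta(w)\,\tilde\varphi\big(z-\ell(t)w\big)\dd w,\qquad \Psi(z)=\eps^{3/2}\int_{y(x)/\eps}^\infty u(t,x,Y)\dd Y .
\]

\emph{Step 2: an inequality in each cell.} Consider an unblocked cell and put $Y_j=y(x_j)/\eps$, so that $Y_j\ge-o(1)$. Let $v\in\R^D$ and $V=(1,v)$. We write $\calR$ for any quantity whose absolute value is at most $\eps\big(C_0\Lambda(t_j)^{-4}+o(1)\big)|V|^2$, uniformly in $j$ and $v$. We claim that
\begin{equation}\label{eq:cell}
\tfrac12|v|^2-V\cdot\nabla_h(\Phi+\Psi)(z_j)\ge\eps H_h+\calR,\qquad
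H_h=\begin{cases}Y_j\kappa-\frac12u^2-c\,u_{YY},&Y_j\le R_0,\\ g_j\,\kappa,&Y_j>R_0.\end{cases}
\end{equation}
Here $\kappa$ and $c$ are evaluated at $(x_j,v)$, and $u$ at $(z_j,Y_j)$. The numbers $g_j$ lie in $[R_0,g_\infty]$, and $g_j=g_\infty$ when $Y_j\ge R+1+\sup\Lambda$.

Taylor's formula gives, for smooth $\phi$,
\begin{equation}\label{eq:taylor}
R_d*\phi=\phi+\sum_{d'=0}^D\frac{\Delta_{d'}^2}8\partial_{d'}^2\phi-\frac{\Delta_d^2}{12}\partial_d^2\phi+O\big(h^4\sup|D^4\phi|\big),
\end{equation}
with the supremum taken over the cell. We apply this to the components of
\[
\nabla\Phi(z)=\int\vartheta(w)\nabla\tilde\varphi(z-\ell w)\dd w-(1,0)\,\ell'(t)\int\vartheta(w)\,w\cdot\nabla\tilde\varphi(z-\ell w)\dd w .
\]
The derivatives of order $k$ of these integrals with respect to $(z,\ell)$ are at most $C_0\ell^{-k}$, and all derivatives of $\ell(t)$ are $O(\eps)$. In the first term, the remainder in \eqref{eq:taylor} is therefore at most $\eps(C_0\Lambda^{-4}+o(1))$, and the second derivatives that fall on $\ell(t)$ contribute $O(h^2/\eps)=o(\eps)$. The second term has bounded gradient, so averaging changes it by $O(h)=o(\eps)$. Consequently, with $\ell=\ell(t_j)$,
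\[
V\cdot\nabla_h\Phi(z_j)=\int\big(\vartheta(w)V+K(w)\big)\cdot\nabla\tilde\varphi(z_j-\ell w)\dd w+\calR .
\]
The component $K_d$ is $V_d(h/\ell)^2$ times a combination of second derivatives of $\vartheta$, minus $\ell'\vartheta w_d$. So, with $\mu=C_0\eps^{1/2}\Lambda(t_j)^{-2}$ and $h$ small,
\[
\int K=0,\qquad |K_0|\le\mu\vartheta^{1/2},\qquad |K|\le\mu|V|\vartheta^{1/2}.
\]

Where $\vartheta<4\mu^2$ we have $|K|\le2\mu^2|V|$, so we may replace $K$ by zero there at the price of an error $\calR$. We can then write $\vartheta V+K=\hat\vartheta\,(1,v+\hat v)$, where $\hat\vartheta=\vartheta+K_0\ge\vartheta/2$ and
\begin{equation}\label{eq:mom}
\Big|\int\hat\vartheta-1\Big|\le C_0\mu^2,\quad \int|\hat\vartheta-\vartheta|\le C_0\mu,\quad \Big|\int\hat\vartheta\hat v\Big|\le C_0\mu^2|V|,\quad \int\hat\vartheta|\hat v|^2\le C_0\mu^2|V|^2 .
\end{equation}
Writing $w=(w_0,w')$, we obtain from \eqref{eq:sub}
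\begin{equation}\label{eq:PhiS}
V\cdot\nabla_h\Phi(z_j)\le\frac12\int\hat\vartheta\,\big|DS(x_j-\ell w')(v+\hat v)\big|^2\dd w+\calR .
\end{equation}
For $\Psi$, the remainder in \eqref{eq:taylor} is $O(h^4\eps^{-7/2})=O(\eps^{3/2})$. With $v_n=v\cdot n(x_j)$, we get
\begin{equation}\label{eq:Psi}
-V\cdot\nabla_h\Psi(z_j)=\eps^{1/2}u\,v_n+\eps\,u_{YY}\big(\tfrac18v_n-c\big)+O(\eps^{3/2})|V| .
\end{equation}

Suppose first that $Y_j\le R_0$. In \eqref{eq:PhiS} we then have $DS=\mathrm{Id}-n\otimes n-yD^2y$, which has bounded derivatives. We expand it around $x_j$, and use \eqref{eq:mom} and the evenness of $\vartheta$. Since $D^2y\,n=0$, the right side of \eqref{eq:PhiS} equals
\[
\tfrac12|DS(x_j)v|^2+\calR=\tfrac12|v|^2-\tfrac12v_n^2-\eps Y_j\kappa+\calR .
\]
Now \eqref{eq:cell} follows from \eqref{eq:Psi} and the inequality
\[
\tfrac12v_n^2+v_n\big(\eps^{1/2}u+\tfrac18\eps u_{YY}\big)\ge-\tfrac12\eps u^2-O(\eps^{3/2}).
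\]

Suppose next that $Y_j>R_0$. Then \eqref{eq:Psi} is $O(\eps^{3/2})|V|$. We have $DS=\mathrm{Id}-g'\,n\otimes n-\eps gD\zeta$, and $\zeta=n$ at the points of the integral where $g'\ne0$. Since $0\le g'\le1$, every vector $v'$ satisfies
\[
|DS\,v'|^2\le|v'|^2-2\eps g\,\kappa(\cdot,v')+O(\eps^2)|v'|^2 .
\]
With \eqref{eq:mom} and \eqref{eq:PhiS}, this gives \eqref{eq:cell} for $g_j=\int\vartheta\,g(y(x_j-\ell w')/\eps)\dd w$. By the monotonicity of $g$ and the evenness of $\vartheta$, we have $R_0-o(1)\le g_j\le g_\infty$. The term $o(1)$ is absorbed in $\calR$, and the claim is proved.

On a blocked cell we use only the bound $|\nabla_h(\Phi+\Psi)|\le C_0$. For $\lambda\ge\lambda_0:=C_0^2+\frac12$, it gives
\[
\tfrac12|v|^2+\lambda-V\cdot\nabla_h(\Phi+\Psi)\ge\tfrac14|V|^2 .
\]
We put $H_h=|V|^2/(4\eps)$ on these cells.

\emph{Step 3: passing to the limit.} For a discrete minimizer, let $v_j=\bMb_j/\Pb_j$ and define the probability measure $\nu_h=\omega\sum_j\Pb_j\delta_{(z_j,v_j)}$. Summing the inequalities of Step 2 and using \eqref{eq:weak}, we find
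\begin{equation}\label{eq:sum}
\frac{J_h-J}\eps\ge\int H_h\dd\nu_h-\int\big(C_0\Lambda^{-4}+o(1)\big)|V|^2\dd\nu_h-C_0\big(\Lambda(0)+\Lambda(1)\big)-o(1).
\end{equation}
Theorem \ref{thm:rate} for $\lambda=\infty$ gives $J_h\le J+C\eps$. So the second moments of $\nu_h$ are bounded, and \eqref{eq:sum} shows that the blocked mass is $O(\eps)$.

Along a subsequence, $\nu_h$ converges weakly to a measure $\nu$ on $[0,1]\times X\times\R^D$. Let $\rho$ be its marginal in $(t,x)$, and let $v(t,x)$ be its conditional mean velocity. By \eqref{eq:weak}, the pair $(\rho,v\rho)$ is admissible. Hence
\[
J\le\frac12\iint|v(t,x)|^2\dd\rho_t\dd t\le\frac12\int|v|^2\dd\nu\le\liminf\frac12\int|v|^2\dd\nu_h\le\limsup J_h\le J .
\]
It follows that $(\rho,v\rho)\in\calM$, that $\nu$ is concentrated on the graph of $v(t,x)$, and that the second moments converge.

Since $H_h\ge-C|V|^2$, Fatou's lemma for weakly converging measures applies. It bounds $\liminf\int H_h\dd\nu_h$ from below by the $\nu$-integral of the lower limit of $H_h$ along converging arguments. At points of $X\setminus\partial O$ this lower limit is $g_\infty\kappa$, whose integral vanishes by \eqref{eq:free}. On $\partial O$ we have $\kappa\ge0$ almost everywhere, so the lower limit is at least $\inf_{Y\ge0}(Y\kappa-u^2/2-cu_{YY})$.

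Neither conclusion involves $\Lambda$, and $\int\Lambda^{-4}|V|^2\dd\nu=(1+2J)\int_0^1\Lambda^{-4}$. We can make $\Lambda(0)+\Lambda(1)+\int_0^1\Lambda^{-4}$ arbitrarily small. Therefore
\begin{equation}\label{eq:withu}
\liminf\frac{J_h-J}\eps\ge\int_0^1\!\!\int_{\partial O}\ \inf_{Y\ge0}\Big(Y\kappa-\tfrac12u^2-c\,u_{YY}\Big)\dd\rho_t\dd t .
\end{equation}

\emph{Step 4: the choice of $u$.} Let $0<E<E_*$. By Lemma \ref{lem:profile}, there is $\psi\in C_c^\infty$ with $Y-\psi^2/2-\psi''\ge E$ on $[0,\infty)$. Take $u=\chi A\,\psi(Y/s)$, where $A$ and $s>0$ are smooth functions of $(t,x)$. By dominated convergence, \eqref{eq:withu} extends to Borel functions such that $A$, $s$ and $1/s$ are bounded.

On the set where $|c|$ and $\kappa$ lie in $[1/N,N]$, choose $s=(c^2/\kappa)^{1/5}$ and $A=c/s^2$. Then
\[
Y\kappa-\tfrac12u^2-c\,u_{YY}=\kappa s\Big(\frac Ys-\tfrac12\psi^2-\psi''\Big)\ge E\,|c|^{2/5}\kappa^{4/5}.
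\]
Elsewhere choose $A=0$ and $s=1$, which makes the infimum zero. We conclude by letting $N\to\infty$ and $E\to E_*$.
\end{proof}

\subsection{Upper Bound}

\begin{lemma}\label{lem:upper}
For $\lambda=\infty$ and every $(\rho,\bmm)\in\calM$, we have $\limsup\,(J_h-J)/\eps\le E_*\calB(\rho,\bmm)$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to one path.} Let the random path $\gamma$ represent $(\rho,\bmm)$. By convexity,
\[
J_h(\rho_0,\rho_1)-J\le\EE\big[J_h(\delta_{\gamma(0)},\delta_{\gamma(1)})-\tfrac12|\gamma'|^2\big].
\]
By Theorem \ref{thm:rate}, the expression in brackets is at most $C\eps$, uniformly in $\gamma$. By Fatou's lemma, it is enough to treat one shortest path $\gamma$ with Dirac data. We write $v=\gamma'$, and we may assume that $\tau/h$ converges to some $\theta$.

\emph{Step 2: the beam.} Fix $f\in\calP$ with mean $\bar Y$, and let $W_1,\dots,W_D$ be independent with density $f$. Choose a Lipschitz orthonormal frame $e_1(t),\dots,e_D(t)$ with $e_1=n(\gamma)$ near the contact set $I$. Fix $\sigma>0$ and positive Lipschitz functions $s_1(t)$ and $s_2(t)=\dots=s_D(t)$ that equal $\sigma$ at $t=0$ and $t=1$. Constants $C$ do not depend on $\sigma$ or on the $s_k$, while $C_\sigma$ may. Put
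\[
Z(t)=\sum_{k=1}^Ds_k(t)W_ke_k(t)+4\sqrt D\,\sigma\,\zeta(\gamma(t)),
\]
and let $f_t$ be the density of $Z(t)$.

Let $\ell=\sigma\eps$, and let $t_*$ be a large fixed multiple of $\ell$. Let $\Gamma$ be the path $\gamma+\eps Z$, reparametrized affinely over $[t_*,1-t_*]$ and at rest outside this interval. We reparametrize $\gamma$, $v$ and the frame in the same way. Let $\rho^\eps_t$ be the law of $\Gamma(t)$. On $[t_*,1-t_*]$ define
\begin{equation}\label{eq:flux}
\bmm^\eps=\EE[\Gamma'\delta_\Gamma]+h^2\big(e_1\partial_q-q\,\partial_{e_1}\big)\partial_{e_1}\rho^\eps,\qquad q=\tfrac1{12}\big(v_d\,e_{1,d}^2\big)_{d=1}^D,
\end{equation}
and put $\bmm^\eps=0$ at other times. The second term is divergence free, so the continuity equation holds. Its purpose is to cancel the tangential part of the dispersion error.

We sample $(\rho^\eps,\bmm^\eps)$ at scale $\ell$. For $t$ near $I$ we have $y(\Gamma)\ge4\sqrt D\,\ell-O(\eps^2)$, and at other times $\gamma$ stays away from $O$. So no blocked cell receives mass. We repair the endpoints by Lemma \ref{lem:connect}, at a cost of $C\ell$.

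\emph{Step 3: the cost.} Put $N_j=\bMb_j-v(t_j)\Pb_j$. Its $d$-th component is the integral in time of the expectation of
\begin{equation}\label{eq:defect}
(k_d-k_0)\Gamma'_d+k_0\big(\Gamma_d'-v_d(t_j)\big)+h^2\big(e_{1,d}\partial_q-q_d\partial_{e_1}\big)\partial_{e_1}k_d,
\end{equation}
where the kernels are evaluated at $z_j-(t,\Gamma(t))$. Call $t_j$ \emph{interior} if it lies in $[t_*+2\ell,1-t_*-2\ell]$. For interior times $\Gamma'-v(t_j)=O(\eps)$, so Lemma \ref{lem:kernel} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:domN}
|N_j|^2\le C_\sigma\,\eps^{1-D}\,\Pb_j .
\end{equation}
At the remaining times the same bound holds with an additional term $C\Pb_j^2$. These times therefore cost at most $C\ell+o(\eps)$.

For interior times we write
\[
\frac{|\bMb_j|^2}{2\Pb_j}=\Big(v(t_j)\cdot\bMb_j-\tfrac12|v(t_j)|^2\Pb_j\Big)+\frac{|N_j|^2}{2\Pb_j}.
\]
At each such time, the spatial sums are $h^D\sum\Pb_j=1$ and $h^D\sum\bMb_j=(\beta_0*\EE\Gamma')(t_j)$. So the first part contributes at most $\frac12\EE\int|\Gamma'|^2$. Integrating by parts and using \eqref{eq:geo}, we find
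\begin{equation}\label{eq:linear}
\frac12\EE\int|\Gamma'|^2\dd t\le J+\eps\,\bar Y\!\int_I\kappa\,s_1\dd t+C\sigma\eps+o(\eps).
\end{equation}

For the second part, fix $t\in(0,1)$ and $w\in\R^D$, and let $z_j$ be the center of the cell containing $(t,\gamma(t)+\eps w)$. In the coordinates $(t+\eps s,\gamma(t)+\eps w')$, the density $\eps^D\rho^\eps$ converges locally uniformly to $f_t(w'-sv)$. Moreover, $\alpha_d-\beta_d=\frac{\Delta_d^2}{12}\big(\eta_\ell''+o(\ell^{-3})\big)$ uniformly. From \eqref{eq:defect} and $h^2/\eps^2=\eps^{1/2}$, we obtain
\[
\eps^D\Pb_j\to(\pi*f_t)(w),\qquad \eps^{D-1/2}N_j\to(\pi*N)(w).
\]
Here $\pi$ is the image of $\eta_\sigma^{\otimes(1+D)}$ under $(s,w')\mapsto w'-sv$, and
\[
N=\tfrac1{12}\Big(v_d\big(\partial_d^2f_t-\theta^2\partial_v^2f_t\big)\Big)_{d=1}^D+\big(e_1\partial_q-q\,\partial_{e_1}\big)\partial_{e_1}f_t .
\]
The function $\pi*f_t$ is positive in the interior of a compact convex set. For $w$ outside that set, $\Pb_j$ and $N_j$ vanish when $h$ is small. By \eqref{eq:domN}, dominated convergence and Jensen's inequality,
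\begin{equation}\label{eq:quad}
\frac\omega\eps\sum_{t_j\text{ interior}}\frac{|N_j|^2}{2\Pb_j}\ \longrightarrow\ \int_0^1\!\!\int\frac{|\pi*N|^2}{2\,\pi*f_t}\dd w\dd t\le\int_0^1\!\!\int\frac{|N|^2}{2f_t}\dd w\dd t .
\end{equation}

Write $N=\sum_{k,l}N^{kl}\partial_{e_k}\partial_{e_l}f_t$ with bounded vectors $N^{kl}$. On $I$ we have $v\cdot e_1=0$, and hence
\[
N^{11}=q+(q\cdot e_1)e_1-q=c\,n .
\]
The product form of $f_t$ gives $\int(\partial_{e_1}^2f_t)^2/(2f_t)=\calI(f)s_1^{-4}$ and $\int(\partial_{e_k}\partial_{e_l}f_t)^2/f_t\le C(s_ks_l)^{-2}$. Here we assume $\calI(f)<\infty$ and use $f'^2\le2\|f''\|_\infty f$. Combining \eqref{eq:linear} and \eqref{eq:quad},
\begin{multline*}
\limsup\frac{J_h-J}\eps\le C\sigma+C\int_{[0,1]\setminus I}\big(s_1^{-4}+s_2^{-4}\big)\dd t\\
+\int_I\bigg[\bar Y\kappa s_1+\Big(\frac{|c|\sqrt{\calI(f)}}{s_1^2}+\frac C{s_1s_2}+\frac C{s_2^2}\Big)^2\bigg]\dd t .
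\end{multline*}

\emph{Step 4: the choice of the widths.} Any positive Lipschitz functions $s_k$ can be lowered to $\sigma$ at the endpoints over intervals of length $\sigma^5$. This adds at most $C\sigma$ to the bound. Letting $\sigma\to0$ removes both the endpoint condition and the term $C\sigma$. By approximation, the bound then holds for all measurable $s_k$ that are bounded away from $0$ and $\infty$.

For large $A$, take $s_2=A^3$. Take $s_1=A$ off $I$ and wherever $\kappa=0$. Elsewhere, let $s_1$ be $(c^2/\kappa)^{1/5}$ truncated to $[1/A,A]$. The bound becomes at most
\[
\big(\bar Y+\calI(f)\big)\int_I|c|^{2/5}\kappa^{4/5}\dd t+\frac CA .
\]
We let $A\to\infty$ and minimize over $f$ by Lemma \ref{lem:profile}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The value $J_h$ increases with $\lambda$. So Lemma \ref{lem:upper} gives $\limsup(J_h-J)/\eps\le E_*\inf_\calM\calB$ for every $\lambda$. For $\lambda\ge\lambda_0$, Lemma \ref{lem:lower} shows that every sequence has a subsequence with a limit $(\rho,\bmm)\in\calM$ and with $\liminf(J_h-J)/\eps\ge E_*\calB(\rho,\bmm)$. By Lemma \ref{lem:profile} we have $0<E_*<\infty$. Hence each such limit minimizes $\calB$, and the quotient converges to the stated value.
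\end{proof}

\section{Generalization and Acceleration}\label{sec:wide}

The layer is created by the mismatch between the second moments of $a_d$ and $b_d$. This suggests changing the averages while keeping the constraint \eqref{eq:div}. The projection step of \cite{YLLO}, which is one Poisson solve by the cosine transform, then stays the same.

Let $B_k$ be the centered B-spline obtained by convolving $k$ copies of $\mathbf 1_{[-1/2,1/2]}$. For an integer $r\ge0$, redefine
\[
a_d=\sum_{i\in\mathbb Z+1/2}B_{2r+2}(i)\,\delta_{i\Delta_d},\qquad g_d=\sum_{i\in\mathbb Z}B_{2r+1}(i)\,\delta_{i\Delta_d},\qquad \Mb_d=\Big(a_d\otimes\bigotimes_{d'\ne d}g_{d'}\Big)*M_d .
\]
The averages act on the extension of $M$ to the infinite grid. Let $J_h^{(r)}$ be the minimum in \eqref{eq:disc}, with the sum taken over all centers such that $-r\tau<t_j<1+r\tau$. A cell outside $\Omega$ inherits $Q_j$ from the nearest cell of $\Omega$. The case $r=0$ is the original scheme. For $r=1$ the stencils are $(1,23,23,1)/48$ and $(1,6,1)/8$.

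\begin{theorem}\label{thm:wide}
Let Assumption \ref{as:1} hold. In case (b), suppose also that the supports of the data miss $\overline O$. Then, for small $h$,
\[
|J_h^{(r)}-J|\le C_r(1+|J|)\,h^{(4r+4)/(4r+5)} .
\]
\end{theorem}

\begin{proof}
We check the three lemmas of Section \ref{sec:conv}. Put $p=2r+2$. By Poisson summation, the samples of $B_k$ on any translate of $\mathbb Z$ have the same moments as $B_k$ up to order $k-1$. Together with symmetry, this shows that $a_d$ and $b_d*g_d$ are probability measures with equal moments up to order $p-1$. Their supports have the same convex hull, $[-(r+\frac12)\Delta_d,(r+\frac12)\Delta_d]$.

Take $\eta$ proportional to $(1-s^2)_+^{2p}$, and put $\alpha_d=\eta_\ell*b_d*a_d$ and $\beta_d=\eta_\ell*b_d*b_d*g_d$. At scale $\ell=1$, let $w=(1+(r+1)\Delta-|s|)_+$. If $w\ge(2r+3)\Delta$, then $\alpha\asymp\beta\asymp w^{2p}$ and $|\alpha-\beta|\le C\Delta^pw^p$. Otherwise, $\alpha\asymp w^{2p+1}/\Delta$ and $\beta\asymp w^{2p+2}/\Delta^2$. In both cases $(\alpha-\beta)^2\le C\Delta^{2p}\min(\alpha,\beta)$. So the bounds of Lemma \ref{lem:kernel} on $k_d-k_0$ and $k_d'-k_0'$ hold with $(h/\ell)^{2p}$ in place of $(h/\ell)^4$.

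Convolving \eqref{eq:div} with $\bigotimes_d(a_d*g_d)$ gives \eqref{eq:exactlaw} with $b_d*g_d$ in place of $b_d$. Hence Lemma \ref{lem:transfer} holds with the factor $1+C(h/\ell)^{2p}$.

In Lemma \ref{lem:connect}, consider a unit mass crossing a face. Every center reached by the average of this flux is also reached by the average of the density just before or just after the crossing. Since all weights are positive, $|\bMb|\le C\Pb$, and the kinetic cost is again at most $C\ell$. The bound on $\calG$ survives averaging. In case (b), the connections stay away from $\overline O$. We let the flow rest for $2r+2$ steps at each junction, so that the pieces do not interact.

The proof of Theorem \ref{thm:rate} now applies, with all supports enlarged by $O(h)=o(\eps)$. It gives the error $C(1+|J|)(\eps+(h/\eps)^{2p})$, and we take $\eps=h^{2p/(2p+1)}$.
\end{proof}

\section{Conclusion}\label{sec:end}

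The staggered-grid scheme for MFP converges on nonconvex regions, for hard or penalized obstacles and for rough data, and its worst-case order is exactly $4/5$. For OT around a smooth obstacle, the leading error comes from a dispersive layer of width $h^{4/5}$ whose energy is fixed by the first Painlev\'e equation. Wider averages raise the order without changing the Poisson solver.

Our results concern the discretization, and they do not bound the number of iterations that a solver needs. We have assumed that the time and space steps are comparable, and we have proved sharpness only for $F\equiv0$. A superlinear interaction prevents mass from concentrating on the obstacle, so the optimal order in that case remains open.

\end{document}
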